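\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\keywords{CIR process, maximum likelihood estimator, sharp large deviations, Hankel's formula}

\begin{document}

\title[A short proof of the SLDP for the explosive CIR process]{A short proof of sharp large deviations for the drift of the explosive Cox-Ingersoll-Ross process}
\author{Claude}
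\date{Autonomous unpublished manuscript}

\begin{abstract}
We derive the sharp large deviation principle for the drift estimator of an explosive Cox-Ingersoll-Ross process, to all orders, from one explicit contour integral. The proof also corrects several formulas in the original statement.
\end{abstract}

\maketitle

\section{Introduction}

Let $(B_t)$ be a standard Brownian motion and let $\delta>0$. The Cox-Ingersoll-Ross (CIR) process with drift parameter $b$ solves
\begin{equation}\label{CIR}
\dd X_t=(\delta+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\qquad X_0=0.
\end{equation}
We work throughout in the explosive regime $b>0$. When $\delta$ is known and the path is observed up to time $T$, the maximum likelihood estimator of $b$ is
\begin{equation*}
\wh b_T=\frac{X_T-\delta T}{\int_0^T X_t\dd t}.
\end{equation*}
It converges almost surely to $b$, see Overbeck \cite{Ov}. Our subject is the decay of its tails
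\begin{equation*}
P_T(d)=\begin{cases}\dP(\wh b_T\le d)&\text{if }d<b,\\ \dP(\wh b_T\ge d)&\text{if }d>b.\end{cases}
\end{equation*}
A large deviation principle (LDP) with rate function $I$, in the sense of \cite{DeZ}, describes such probabilities on the logarithmic scale. A sharp large deviation principle (SLDP) gives a complete asymptotic expansion of $e^{TI(d)}P_T(d)$.

For $\delta=1$, $X$ is the square of an Ornstein-Uhlenbeck process. In that setting the SLDP is due to Bercu and Rouault \cite{Brou} in the stable case and to Bercu, Coutin and Savy \cite{BCS} otherwise. For general $\delta$, Zani \cite{Z} treated the non-explosive process and du Roy de Chaumaray \cite{dRdC} the explosive one. Except when $d<-b$ or $d=0$, the proofs in \cite{BCS,dRdC} use a time-varying change of probability in the manner of Bryc and Dembo \cite{BD}. Its parameter solves an implicit equation. One expands this parameter, the normalizing constant and the new characteristic function, then truncates a Parseval integral and evaluates its terms, regime by regime. Much of this analysis is imported in \cite{dRdC} from the appendices of \cite{BCS}.

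We give a proof that needs none of these steps. We invert the moment generating function on a line that does not depend on $T$, and take the limiting cumulant generating function as the variable of integration. This substitution only requires solving a quadratic equation. Up to an exponentially small error, it turns $e^{TI(d)}P_T(d)$ into
\[
\frac1{2\pi i}\int e^{Tw}F(w)\dd w,
\]
where $F$ is elementary and independent of $T$. Hankel's formula for $1/\Gamma$ converts the series of $F$ at $0$ into the desired expansion. The four regimes with $d\ne0$ differ only in which factors of $F$ are singular at $0$.

The tools are classical. The last step is Watson's lemma for loop integrals \cite[Chapter 4]{Ol}, which we prove by rescaling the contour as in Flajolet and Odlyzko \cite{FO}. Inversion integrals in which a saddle point competes with a branch point are also familiar in statistical physics, see Lee, Kwon and Park \cite{LKP} and their references.

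Section 2 states the results. Section 3 deduces them from two lemmas on contour integrals, which are proved in Section 4.

\section{Main results}

Fix $b>0$ and $\delta>0$, and write $\nu=\delta/2$.

\begin{thm}\label{LDP}
The estimator $\wh b_T$ obeys an LDP at speed $T$, with the good rate function
\begin{equation*}
I(d)=\begin{cases}
-\nu(d-b)^2/(4d)&\text{if }d\le -b,\\
\nu b&\text{if }|d|<b,\\
0&\text{if }d=b,\\
\nu(2d-b)&\text{if }d>b.
\end{cases}
\end{equation*}
\end{thm}

This is Theorem 2.1 of \cite{dRdC}. Here it will be a consequence of the main theorem.

\begin{thm}\label{SLDP}
In each of the cases (i)--(iv) there is a sequence $(c_k)$, depending only on $b$, $\delta$ and $d$, such that the stated expansion holds for every integer $p\ge1$ as $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $d<-b$, then
\[
P_T(d)=\frac{2|d|^{3/2}}{d^2-b^2}\left(\frac{4d^2}{(d+b)(3d-b)}\right)^{\nu}
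\frac{e^{-TI(d)}}{\sqrt{\pi\nu T}}
\left[1+\sum_{k=1}^p\frac{c_k}{T^k}+\cO\Big(\frac1{T^{p+1}}\Big)\right].
\]
\item If $d>b$, then
\[
P_T(d)=\left(\frac{2d-b}{d-b}\right)^{\nu+1}\big(\nu(3d-b)T\big)^{\nu-1}\,
\frac{e^{-TI(d)}}{\Gamma(\nu)}
\left[1+\sum_{k=1}^p\frac{c_k}{T^k}+\cO\Big(\frac1{T^{p+1}}\Big)\right].
\]
\item If $0<|d|<b$, then
\[
P_T(d)=\left(\nu bT\,\frac{b+d}{b-d}\right)^{\nu}\frac{e^{-TI(d)}}{\Gamma(\nu+1)}
\left[1+\sum_{k=1}^p\frac{c_k}{T^k}+\cO\Big(\frac1{T^{p+1}}\Big)\right].
\]
\item If $d=-b$, then
\[
P_T(-b)=\left(\frac{\nu bT}4\right)^{\nu/2}\frac{e^{-TI(-b)}}{2\,\Gamma(1+\nu/2)}
\left[1+\sum_{k=1}^{2p}\frac{c_k}{T^{k/2}}+\cO\Big(\frac1{T^{p}\sqrt T}\Big)\right].
\]
\item If $d=0$, put $t_T=T/(e^{bT}-1)$. Then, for every $T>0$,
\[
P_T(0)=\frac{(\nu b\,t_T)^\nu}{\Gamma(\nu+1)}\left[1+\sum_{k=1}^\infty h_k\,t_T^k\right],
\qquad h_k=\frac{\nu\,(-\nu b)^k}{(\nu+k)\,k!}.
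\]
The terms with $k>p$ in the bracket sum to $\cO\big((Te^{-bT})^{p+1}\big)$ as $T\to\infty$.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem \ref{SLDP} covers the same parameters, to the same orders, as Theorem 2.2 of \cite{dRdC}, and part (ii) is identical. The other four formulas of that theorem need correcting. We compare with the arXiv versions of \cite{dRdC} and \cite{BCS}, and make no claim about the journal versions.

In (i), the variance $\sigma_d^2=-1/d$ of \cite{dRdC} should be $-\delta/d$.

In (iii) and (iv), the powers $T^{\nu-1}$ and $T^{(\nu-1)/2}$ given there should be $T^\nu$ and $T^{\nu/2}$, and the constants change as well. The error in (iii) can be seen without our method: for $0<d<b$ one has $P_T(d)\ge P_T(0)$, and the Gamma law of $X_T$ shows that $P_T(0)$ is of order $T^\nu e^{-\nu bT}$. Parts c) and e) of \cite[Theorem 3.3]{BCS} conflict in the same way. The discrepancy arises because the product $\alpha_T\beta_T$ in \cite[Section 4]{dRdC} has a finite nonzero limit in cases (iii) and (iv), so that the factor called $B_T$ there does not tend to zero.

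In (v), the denominator $\sqrt\nu\,\Gamma(\nu)$ should be $\nu\,\Gamma(\nu)$, and $Te^{-bT}$ should be $t_T$. The latter replacement changes the result by a relative amount of order $e^{-bT}$, which exceeds the remainder.
\end{rem}

\section{Proof of the main result}

We use two standard facts about the process. Let $\dP_\beta$ be the law on $[0,T]$ of the solution of \eqref{CIR} with $b$ replaced by $\beta\ne0$, so that $\dP=\dP_b$. First, these laws are equivalent, with likelihood ratio
\begin{equation}\label{LR}
\frac{\dd\dP_b}{\dd\dP_\beta}=\exp\left(\frac{b-\beta}4(X_T-\delta T)-\frac{b^2-\beta^2}8\int_0^TX_t\dd t\right),
\end{equation}
see for instance \cite[Proposition 4.1]{BBKP}. Second, by \cite[Chapter 6]{LL}, under $\dP_\beta$
\begin{equation}\label{Gam}
\frac{\beta X_T}{2(e^{\beta T}-1)}\quad\text{has density}\quad\frac{x^{\nu-1}e^{-x}}{\Gamma(\nu)},\quad x>0.
\end{equation}

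\subsection{The moment generating function and its inversion}

Fix $d\notin\{0,b\}$ and let $\eps$ be the sign of $d-b$. Set
\[
S_T=X_T-\delta T-d\int_0^TX_t\dd t,\qquad M_T(\lambda)=\dE\big[e^{\lambda S_T}\big],
\]
so that $P_T(d)=\dP(\eps S_T\ge0)$. In terms of $z=\sqrt{b^2+8d\lambda}$, that is $\lambda=(z^2-b^2)/(8d)$, define
\begin{align}
L(z)&=-\delta\Big(\lambda+\frac{b+z}4\Big)=\frac{\nu}{4d}\Big((d-b)^2-(z+d)^2\Big),\label{L}\\
g(z)&=\frac{z-b-4\lambda}{2z}=\frac{(z-b)(2d-b-z)}{4dz}.\label{g}
\end{align}
The next formula and its proof are known, see \cite[Lemma 2.1]{BCS} and \cite[Lemma 3.1]{dRdC}. The factorization \eqref{g} is also used in \cite[Appendix B]{BCS}.

\begin{lem}\label{mgf}
If $\lambda$ is real, $b^2+8d\lambda>0$ and $g(z)>0$, then
\begin{equation}\label{M}
M_T(\lambda)=e^{TL(z)}\,g(z)^{-\nu}\Big(1+\big(g(z)^{-1}-1\big)e^{-zT}\Big)^{-\nu}.
\end{equation}
\end{lem}

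\begin{proof}
Let $\tau=\lambda+(b+z)/4=z(1-g(z))/2$. In \eqref{LR}, the choice $\beta=-z$ cancels the time integral in $\lambda S_T$. Hence, by \eqref{Gam},
\[
M_T(\lambda)=e^{-\delta\tau T}\,\dE_{-z}\big[e^{\tau X_T}\big]
=e^{TL(z)}\Big(1-(1-g(z))(1-e^{-zT})\Big)^{-\nu}.
\]
The expectation is finite because the last bracket is positive.
\end{proof}

The critical point of $L$ is $-d$, and the zeros of $g$ are $b$ and $2d-b$. The largest of these three points governs the asymptotics. Put
\[
z_*=\max(-d,\;b,\;2d-b),\qquad m=z_*+d\ge0.
\]
Substitution in \eqref{L} gives $L(z_*)=-I(d)$. Our new variable is $w=L(z)+I(d)$. When $\re(z+d)>0$, this relation is inverted by $z=\zeta(w)$, where
\begin{equation}\label{zeta}
\zeta(w)=-d+\sqrt{m^2-4dw/\nu}.
\end{equation}
All square roots, and all powers of $w$, are principal.

There is $w_1>0$ such that, for $0<w<w_1$, the number $z=\zeta(w)$ is real and
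\begin{equation}\label{signs}
z>0,\qquad z+d>0,\qquad g(z)>0,\qquad \eps\lambda>0.
\end{equation}
Indeed, if $d<0$, then $z$ exceeds all three of $-d$, $b$ and $2d-b$. If $d>0$, then $z$ is slightly smaller than $z_*=\max(b,2d-b)$, so it is positive and strictly between $b$ and $2d-b$. In both cases \eqref{signs} follows.

The function $\zeta$ is holomorphic on the simply connected domain
\[
\Omega=\{w:\re w<w_1\}\setminus(-\infty,0].
\]
On $\Omega$ we define
\begin{equation}\label{F}
F(w)=q(\zeta(w))\,g(\zeta(w))^{-\nu},\qquad
q(z)=\frac{\eps z}{\delta\lambda(z+d)}=\frac{4\eps dz}{\nu(z^2-b^2)(z+d)}.
\end{equation}
The zeros and poles of $q$ and $g$ are real. The value $\zeta(w)$ avoids them, by \eqref{signs} when $w$ is real, and because it is not real otherwise. So $F$ is holomorphic on $\Omega$, the branch of $g^{-\nu}$ being the one that is positive on $(0,w_1)$. Moreover $F(w)\to0$ as $|w|\to\infty$, since $q(z)\to0$ and $|g(z)|\to\infty$ as $|z|\to\infty$.

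Let $\cH$ be the path $t\mapsto1-|t|+it$, $t\in\dR$, which goes around the negative half-axis. The next two lemmas are proved in Section 4.

\begin{lem}\label{rep}
There is $\eta>0$ such that, as $T\to\infty$,
\[
e^{TI(d)}P_T(d)=\frac1{2\pi i}\int_{\cH/T}e^{Tw}F(w)\dd w+\cO(e^{-\eta T}).
\]
\end{lem}

\begin{lem}\label{wat}
Suppose that $F(w)=w^{-s}\sum_{k\ge0}F_kw^{kr}$ for small $w>0$, where $r,s>0$ and the series converges. Then, for every $n\ge1$,
\begin{equation}\label{exp}
e^{TI(d)}P_T(d)=T^{s-1}\left[\sum_{k=0}^{n-1}\frac{F_k}{\Gamma(s-kr)}\,T^{-kr}+\cO(T^{-nr})\right],
\end{equation}
where $1/\Gamma$ vanishes at $0,-1,-2,\dots$
\end{lem}

It remains to read $r$, $s$ and $F_0$ from \eqref{F}. If $m=0$, then $\zeta$ is an affine function of $\sqrt w$, and we take $r=1/2$. If $m>0$, then $\zeta$ is holomorphic at $0$, with
\begin{equation}\label{lin}
\zeta(w)=z_*-\frac{2d}{\nu m}\,w+\cO(w^2),
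\end{equation}
and we take $r=1$. In either case each of $q(\zeta(w))$ and $g(\zeta(w))$ is a power of $w$ times a convergent series in $w^r$, whose constant term is positive by \eqref{signs}. The same is therefore true of $F$, and only leading terms need to be computed. Below, $z=\zeta(w)$ and $\sim$ refers to $w\downarrow0$.

\subsection{Proof of Theorem \ref{SLDP}\textit{(i)}}

Here $z_*=-d$, $m=0$ and $z+d=2\sqrt{|d|w/\nu}$. Thus
\[
q(z)\sim\frac{2|d|^{3/2}}{(d^2-b^2)\sqrt{\nu w}},\qquad g(z)\to\frac{(d+b)(3d-b)}{4d^2},
\]
and $r=s=1/2$. The terms of \eqref{exp} with odd $k$ vanish, since $(1-k)/2$ is then a pole of $\Gamma$. Taking $n=2p+2$ and using $\Gamma(1/2)=\sqrt\pi$ gives (i).

\subsection{Proof of Theorem \ref{SLDP}\textit{(ii)}}

Here $z_*=2d-b$ and $m=3d-b$. By \eqref{lin},
\[
q(z)\to\frac{2d-b}{\nu(d-b)(3d-b)},\qquad g(z)\sim\frac{(d-b)\,w}{\nu(2d-b)(3d-b)}.
\]
So $r=1$ and $s=\nu$, and \eqref{exp} with $n=p+1$ is (ii).

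\subsection{Proof of Theorem \ref{SLDP}\textit{(iii)}}

Here $z_*=b$ and $m=b+d$. By \eqref{lin},
\[
q(z)\sim\frac1w,\qquad g(z)\sim\frac{(b-d)\,w}{\nu b(b+d)}.
\]
So $r=1$ and $s=\nu+1$, and \eqref{exp} with $n=p+1$ is (iii).

\subsection{Proof of Theorem \ref{SLDP}\textit{(iv)}}

Here $z_*=b$, $m=0$ and $z-b=z+d=2\sqrt{bw/\nu}$. Thus
\[
q(z)=\frac{z}{(z+b)w}\sim\frac1{2w},\qquad g(z)\sim\frac{z-b}{b}=\sqrt{\frac{4w}{\nu b}}.
\]
So $r=1/2$ and $s=1+\nu/2$, and \eqref{exp} with $n=2p+1$ is (iv).

\subsection{Proof of Theorem \ref{SLDP}\textit{(v)}}

As in \cite{dRdC}, only the law of $X_T$ is needed. By \eqref{Gam},
\[
P_T(0)=\dP(X_T\le\delta T)=\frac1{\Gamma(\nu)}\int_0^{\nu b\,t_T}x^{\nu-1}e^{-x}\dd x.
\]
Integrating the series of $e^{-x}$ term by term gives the formula. The bound on the remainder follows from $t_T=\cO(Te^{-bT})$.

\subsection{Proof of Theorem \ref{LDP}}

The function $I$ has compact level sets, and Theorem \ref{SLDP} gives $T^{-1}\log P_T(d)\to-I(d)$ for $d\ne b$. The upper bound is trivial for a closed set containing $b$. Any other closed set is covered by at most two tails whose endpoints belong to it, and the upper bound follows.

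For the lower bound, every neighbourhood of $b$ has probability tending to one. Let $d\ne b$, and let $d'$ be slightly closer to $b$ than $d$ is. Then $\liminf P_T(d')/P_T(d)>1$. For $|d|>b$, this holds because $I(d')<I(d)$. For $d=-b$, compare the powers of $T$ in (iii) and (iv). For $|d|<b$, note that $(b+d)/(b-d)$ is strictly increasing, and that the leading term of (iii) remains valid at $d=0$ by (v). Hence, for large $T$, the closed interval between $d$ and $d'$ has probability at least $cP_T(d)$ with $c>0$. This is the lower bound on neighbourhoods of $d$.

\section{Proof of technical lemmas}

\subsection{Proof of Lemma \ref{rep}}

Since $\zeta(0)=z_*>0$, we can fix $w_0\in(0,w_1)$ so small that $z_0=\zeta(w_0)>w_0$. Put $\eta=z_0-w_0$ and $\lambda_0=(z_0^2-b^2)/(8d)$.

We first extend \eqref{M} to complex $\lambda$. On a thin enough closed vertical strip around $\lambda_0$, the function $z=\sqrt{b^2+8d\lambda}$ is holomorphic and $\re z\ge\sqrt{b^2+8d\re\lambda}\ge z_0/2$. On this strip $g(z)$ is positive for real $\lambda$ by \eqref{signs}, is nonzero for other $\lambda$, and tends to infinity with $|\lambda|$. So $1/g(z)$ is bounded, and $|(g(z)^{-1}-1)e^{-zT}|\le1/2$ for large $T$. Both sides of \eqref{M} are then holomorphic inside the strip, and they agree by the identity theorem. In particular, uniformly on the line $\lambda=\lambda_0+iu$, $u\in\dR$,
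\begin{equation}\label{line}
e^{TI(d)}M_T(\lambda)=e^{Tw}g(z)^{-\nu}\big(1+\cO(e^{-z_0T})\big),\qquad w=L(z)+I(d).
\end{equation}
On this line $z^2=z_0^2+8idu$. Writing $x=\re z$, we get $\im z=4du/x$ and $2x^2=z_0^2+|z^2|$. Together with the first expression in \eqref{L}, this gives
\begin{equation}\label{curve}
w=w_0-\frac\delta4(x-z_0)-i\delta u\,\frac{x+d}x,\qquad x\ge\max\big(z_0,2\sqrt{|du|}\big).
\end{equation}
It follows that $\int_\dR|e^{Tw}|\dd u=\cO(e^{Tw_0})$ for $T\ge1$.

Thus $M_T$ is integrable on the line. Fourier inversion, applied to the finite measure $e^{\lambda_0y}\,\dP(S_T\in\mathrm{d}y)$, shows that $S_T$ has density $y\mapsto\frac1{2\pi}\int_\dR e^{-\lambda y}M_T(\lambda)\dd u$. We integrate it over $\eps y\ge0$, using Fubini's theorem and $\eps\lambda_0>0$, and obtain
\[
P_T(d)=\frac\eps{2\pi i}\int_{\lambda_0+i\dR}M_T(\lambda)\frac{\dd\lambda}\lambda.
\]
As $g(z)^{-\nu}/\lambda$ is bounded on the line, \eqref{line} yields
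\begin{equation}\label{inv}
e^{TI(d)}P_T(d)=\frac\eps{2\pi i}\int_{\lambda_0+i\dR}e^{Tw}g(z)^{-\nu}\frac{\dd\lambda}\lambda+\cO(e^{-\eta T}).
\end{equation}

We now pass to the variable $w$. Since $x+d\ge z_0+d>0$, we have $z=\zeta(w)$. By \eqref{curve}, $\re w\le w_0$ and $\im w$ has the sign of $-u$. As $u$ decreases, $w$ therefore describes a path $\cC$ in $\Omega$, going from the lower half-plane to the upper one through $w_0$. The branches of $g^{-\nu}$ in \eqref{F} and \eqref{inv} agree at $w_0$, hence all along $\cC$. From $\mathrm{d}w/\mathrm{d}\lambda=-\delta(z+d)/z$ we get $\eps\dd\lambda/\lambda=-q(z)\dd w$. The minus sign is absorbed by the orientation of $\cC$, so the main term of \eqref{inv} equals
\[
\frac1{2\pi i}\int_\cC e^{Tw}F(w)\dd w.
\]

Finally, fix $T>1/w_1$, so that $\cH/T\subset\Omega$. Cut $\cC$ at $u=\pm U$, and join its two ends to $\cH/T$ by vertical segments that avoid the real axis. By \eqref{curve}, for large $U$ these segments have length $\cO(U)$ and lie in $\re w\le-c\sqrt U$ for some $c>0$. Since $F$ vanishes at infinity, their contribution tends to zero as $U\to\infty$. Cauchy's theorem in $\Omega$ then allows us to replace $\cC$ by $\cH/T$. \qed

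\subsection{Proof of Lemma \ref{wat}}

It suffices to treat $n\ge s/r$, since smaller $n$ follow by truncation. On the set $W=\{w\ne0:|\arg w|\le3\pi/4,\ \re w\le w_1/2\}$ we have
\begin{equation}\label{tay}
\Big|F(w)-\sum_{k=0}^{n-1}F_kw^{kr-s}\Big|\le C|w|^{nr-s}.
\end{equation}
Near $0$ this holds because the series represents $F$ on a slit disc, by analytic continuation. On the rest of $W$ it holds because $F$ is bounded and each exponent $kr-s$ is smaller than $nr-s\ge0$.

For large $T$ the path $\cH/T$ lies in $W$. Substitute $w=v/T$ in Lemma \ref{rep} and insert \eqref{tay}. Hankel's formula \cite[Chapter 2]{Ol},
\[
\frac1{2\pi i}\int_\cH e^vv^{-a}\dd v=\frac1{\Gamma(a)},\qquad a\in\dR,
\]
shows that the $k$th term contributes $F_kT^{s-kr-1}/\Gamma(s-kr)$. The remainder contributes at most
\[
CT^{s-nr-1}\int_\cH|e^v|\,|v|^{nr-s}\,|\mathrm{d}v|=\cO(T^{s-nr-1}),
\]
which proves \eqref{exp}. \qed

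\end{document}
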